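# A sharp threshold for self-averaging of the normalized Laplacian spectrum in preferential attachment graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preferential attachment multigraphs with fixed out-degree $m\ge2$, in which a vertex of degree $k$ has a weight $f(k)$ with $k\le f(k)\le Ck$. We prove that the empirical spectral distribution of the normalized Laplacian is asymptotically deterministic for all such $f$ if and only if $C\le2$. For $C\le 2$ it converges almost surely to the expected spectral measure of the local weak limit, and deviations of fixed size have exponentially small probability, uniformly in $f$. For every $C>2$ we construct an increasing Lipschitz $f$ for which it concentrates around no deterministic sequence: at arbitrarily large sizes, conditioning on a fixed number of initial steps changes the bulk of the spectrum. For weights between $k+\delta$ and $C(k+\delta)$, with $\delta>-m$, the threshold is $2+\delta/m$. The proof uses fluid limits, a renewal equation on the whole line, and two approximate martingales that locate the time at which hubs take over.

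## 1 Introduction

### 1.1 Motivation: when is the spectrum of a growing network deterministic?

One large sample of a sparse random graph usually reveals the spectrum of the whole ensemble. Kharouf [13] obtained such a result for the normalized Laplacian of the Barabási–Albert (BA) multigraph: its empirical spectral distribution (ESD) converges in probability to the expected spectral measure of the Pólya–point graph.

The probabilistic core of that work is a self-averaging statement for local statistics [13, Proposition 5.3]. The martingale argument given for it counts the neighborhoods touched by one growth step and never uses the linearity of the weights. It is therefore natural to ask how far the attachment rule can be distorted before self-averaging is lost. We show that the answer is a factor of exactly $2$.

### 1.2 Preferential attachment: general rules, condensation and seeds

For trees, Rudas, Tóth and Valkó [16] proved laws of large numbers for general attachment rules under a Malthusian condition, using Nerman's theory [14]. Their condition covers the tree analogue of our model strictly below the threshold. Iyer [11] treated trees with fitnesses, and showed that a law of large numbers for the total weight implies one for the degrees.

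Outside the Malthusian regime, a positive fraction of the edges may escape to vertices of diverging degree. This *condensation* occurs for superlinear powers [15] and in models with fitness [4, 8], where the limiting degree frequencies nevertheless remain deterministic. Irregular attachment functions have recently been used to build counterexamples concerning explosion [9] and persistent hubs [12].

In linear preferential attachment trees, the initial graph (the *seed*) has a lasting influence in total variation [5, 6], but none on the local limit [5].

### 1.3 Local weak limits and spectral limits

For affine rules with several edges per vertex, the local weak limit was identified in [1] and, in greater generality, in [10]. The passage from local limits to spectra is developed in [3], in [2] for random trees, and in [13] for the normalized Laplacian. The proofs in [1, 10] rest on Pólya urn representations that are specific to affine rules. We are not aware of earlier work locating the boundary of self-averaging among rules of linear growth.

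### 1.4 Our contribution

Suppose that $k+\delta\le f(k)\le C(k+\delta)$, and put $\theta=2+\delta/m$.

If $C\le\theta$, the ESD converges almost surely, with no regularity assumption on $f$. Deviations of fixed size have probability at most $e^{-cn}$, even after conditioning on the first $cn$ steps.

If $C>\theta$, there is an increasing Lipschitz rule for which the ESD is not concentrated, even around a centering that depends on $n$. Along a deterministic sequence of sizes, the ESD is likely to be near one measure. Conditionally on one fixed seed, it is likely to be near a different one.

Thus the effect of one step on the law of later steps, which the argument in [13] does not estimate, can be macroscopic (Remark 8.1). The main theorem of [13] is correct, and Theorem 2.1 contains an independent proof of it.

### 1.5 Organization

Section 2 states the results. Section 3 reduces the spectrum to the total weight, and Section 4 constructs fluid limits. Section 5 treats $C\le\theta$. Sections 6 and 7 analyze a single modification of the rule, and Section 8 iterates it.

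## 2 Model, operators and main results

### 2.1 The preferential attachment multigraph

Fix an integer $m\ge2$ and a real $\delta>-m$. Put
$$\ell(k)=k+\delta,\qquad \theta=2+\delta/m>1,$$
so that $\ell(m)=m(\theta-1)$. For $C\ge1$, let $\mathcal A_C$ be the set of *rules* $f:\{m,m+1,\dots\}\to(0,\infty)$ with $\ell\le f\le C\ell$. This set is compact for pointwise convergence.

**Initial condition.** The graph $G_2$ has vertices $1,2$ and $m$ edges from $2$ to $1$.

**Growth step.** Write $d_n(v)$ for the degrees in $G_n$ and $\mathcal F_n$ for the history up to time $n$. Vertex $n+1$ sends edges to conditionally independent vertices $U_1,\dots,U_m$, where
$$\mathbb P(U_i=v\mid\mathcal F_n)=\frac{f(d_n(v))}{Z_n},\qquad Z_n=\sum_{v\le n}f(d_n(v)).$$
Parallel edges are regarded as distinct, and each edge is oriented towards its older endpoint. The model of [13] is the case $\delta=0$, $f=\ell$.

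**Total weight.** All degrees in $G_n$ are at most $mn$, and
$$\ell(m)n\le\sum_v\ell(d_n(v))=m\theta n-2m\le Z_n\le Cm\theta n.\tag{2.1}$$

**Malthusian parameter.** For $\gamma>0$ let
$$\rho_f(\gamma)=\frac1m\sum_{k\ge m}\prod_{i=m}^k\frac{f(i)}{\gamma+f(i)}.$$
This function is strictly decreasing where it is finite. Hence $\rho_f(\gamma)=1$ has at most one solution, which we denote by $\lambda_f$. A telescoping sum gives
$$\sum_{j\ge k}\prod_{i=k}^j\frac{\ell(i)}{\gamma+\ell(i)}=\frac{\ell(k)}{\gamma-1}\qquad(\gamma>1).\tag{2.2}$$
In particular $\lambda_\ell=\theta$.

### 2.2 Normalized Laplacian and empirical spectral distribution

Let $A_n$ be the symmetric adjacency matrix of $G_n$, with multiplicities, and $D_n$ the degree matrix. Set $W_n=D_n^{-1/2}A_nD_n^{-1/2}$ and $L_n=I-W_n$. The ESD $\mu_n$ of $L_n$ is a probability measure on $[0,2]$. We write $\operatorname{dist}$ for the Wasserstein-2 distance, which metrizes weak convergence on $[0,2]$.

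### 2.3 Main results and roadmap

**Theorem 2.1 (Concentration up to the threshold).**

1. *Let $f\in\mathcal A_\theta$. Almost surely, $G_n$ converges in the local weak sense to a locally finite random rooted tree $(G_\infty,o)$ with deterministic law, and $\mu_n\Rightarrow\mu^f$. Here $\mu^f$ is given in terms of the normalized Laplacian $L_\infty$ of $G_\infty$ by*
$$\int\frac{\mu^f(dx)}{x-z}=\mathbb E\langle\delta_o,(L_\infty-z)^{-1}\delta_o\rangle,\qquad \Im z>0.$$
2. *For every $\varepsilon>0$ there is $c=c(m,\delta,\varepsilon)>0$ such that, for all $f\in\mathcal A_\theta$ and $2\le n_*\le cn$,*
$$\mathbb P\big(\operatorname{dist}(\mu_n,\mu^f)>\varepsilon\mid G_{n_*}\big)\le e^{-cn}.$$

Let $H_n$ be the graph on $n$ vertices in which each $v\ge2$ sends all its edges to $v-1$. Then $H_2=G_2$, and $\mathbb P(G_n=H_n)>0$ for every rule.

**Theorem 2.2 (Failure of self-averaging above the threshold).** *Let $C>\theta$. There is a probability measure $\nu\ne\mu^\ell$ with the following property. For every $\varepsilon\in(0,1)$ there are a rule $f\in\mathcal A_C$ with $\frac12\le f(k+1)-f(k)\le2C$, an integer $n_*$, and deterministic integers $n_j\to\infty$ such that:*

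1. *For every $j$,*
$$\mathbb P\big(\operatorname{dist}(\mu_{n_j},\nu)\le\varepsilon\big)\ge1-\varepsilon,\qquad \mathbb P\big(\operatorname{dist}(\mu_{n_j},\mu^\ell)\le\varepsilon\mid G_{n_*}=H_{n_*}\big)\ge1-\varepsilon.$$
2. *Almost surely, $\mu_n$ comes within $\varepsilon$ of each of $\mu^\ell$ and $\nu$ infinitely often.*

When $\varepsilon<\operatorname{dist}(\mu^\ell,\nu)/3$, part 1 places $\mu_{n_j}$ in each of two separated sets with probability bounded below. Together with Theorem 2.1, this gives the following.

**Corollary 2.3 (Sharp threshold).** *The inequality $C\le\theta$ holds if and only if, for every $f\in\mathcal A_C$, there are deterministic measures $\nu_n$ with $\operatorname{dist}(\mu_n,\nu_n)\to0$ in probability.*

**Roadmap of the proof.** We measure time by the clock $\tau_n=\sum_{t=2}^{n-1}m/Z_t$.

**Step 1: The total weight determines the spectrum.** If $Z_t/(mt)$ stays near $\gamma$ for long enough, the ESD is close to a measure $\mu^{f,\gamma}$.

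**Step 2: No condensation for $C\le\theta$.** On the clock $\tau$, the graph grows at rate at least $\theta$ and a hub at rate at most $C$. A differential inequality excludes condensation, also when $C=\theta$.

**Step 3: One window.** We multiply the weights by some $\beta>\theta$ on a remote interval of degrees. Hubs then take over at a random size $\sigma$. The interval can be closed so early that $\lambda_f$ hardly changes.

**Step 4: Memory of the seed.** The seed $H_{n_*}$ multiplies $\sigma$ by a factor of order $n_*$. The constants do not depend on the earlier windows, so the construction can be repeated indefinitely with one seed.

## 3 Local statistics and the spectrum

This section uses the differential equation method [17]. It extends to spectra the principle, used for degrees in [11, Section 4], that the total weight governs local statistics.

### 3.1 Patterns and their drift

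**Definition 3.1 (Pattern).** A *pattern* $\alpha$ is a finite connected loopless directed multigraph $F$ with integer vertex labels $k_x\ge m$. An *embedding* in $G_n$ is injective on vertices and edges, preserves incidence and orientation, and sends each $x$ to a vertex of degree $k_x$. We write $N_\alpha(n)$ for the number of embeddings, and $N_k(n)$ for the number of vertices of degree $k$.

Each vertex lies in a bounded number of embeddings of $\alpha$. Hence $N_\alpha(n)=O(n)$ and $\Delta N_\alpha(n):=N_\alpha(n+1)-N_\alpha(n)=O(1)$.

Let $\alpha^x$ be $\alpha$ with $k_x$ lowered by one. Call $x$ *fresh* if $k_x=m$ and $x$ has no incoming edge in $F$, and let $r_x$ be its out-degree in $F$. If $F$ is a tree and $x\to x'$, let $\alpha^{x,x'}$ be the component of $F-x$ containing $x'$, with $k_{x'}$ lowered by one. Terms involving a label below $m$ are zero, and $(m)_r=m(m-1)\cdots(m-r+1)$.

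**Lemma 3.2 (Drift).** *Uniformly over $f\in\mathcal A_C$, if $F$ is a tree then*
$$\begin{aligned}\mathbb E[\Delta N_\alpha(n)\mid\mathcal F_n]={}&\frac m{Z_n}\sum_x\big(f(k_x-1)N_{\alpha^x}(n)-f(k_x)N_\alpha(n)\big)\\&+\sum_{x\text{ fresh}}(m)_{r_x}\prod_{x':\,x\to x'}\frac{f(k_{x'}-1)N_{\alpha^{x,x'}}(n)}{Z_n}+O(1/n).\end{aligned}\tag{3.1}$$
*If $F$ is not a tree, the drift is at most $O(1/n)\big(1+\sum_{\alpha'}N_{\alpha'}(n)\big)$. Here the sum is over finitely many non-tree patterns of smaller total label.*

*Proof.* Consider first embeddings that avoid vertex $n+1$. For each labelling of $F$ there are $O(n)$ embeddings in $G_n$. The image of a given one receives two or more new edges with probability $O(n^{-2})$. It receives exactly one, at a specified vertex of degree $k$, with probability $mf(k)/Z_n+O(n^{-2})$. This gives the first line of (3.1). For non-trees it gives a contribution of the stated form.

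Any other embedding sends a fresh vertex $x$ to $n+1$. It is specified by $r_x$ of the new edges, in order, and by disjoint embeddings of the components of $F-x$. The chosen edges must hit prescribed vertices.

For a tree there are $r_x$ components. Overlaps between their images, and further new edges hitting these images, contribute $O(1/n)$. This gives the second line of (3.1). For a non-tree, either there are fewer than $r_x$ components and the contribution is $O(1/n)$, or one of the components is not a tree. ∎

### 3.2 Regular sequences

Let $\mathcal M^\alpha$ be the martingale part of $N_\alpha$, with $\mathcal M_2^\alpha=0$. Enumerate the patterns as $\alpha_1,\alpha_2,\dots$, and define
$$\mathcal G(n,\zeta)=\big\{|\mathcal M_t^{\alpha_j}|\le\zeta n\text{ for all }j\le1/\zeta\text{ and }t\le n/\zeta\big\}.$$
For each $\zeta\in(0,1)$ there is $c>0$, independent of the rule, such that
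$$\mathbb P\big(\mathcal G(n,\zeta)^c\mid G_{n_*}\big)\le e^{-cn}\qquad(2\le n_*\le cn).\tag{3.2}$$
Indeed, for small $c$ the first $n_*$ increments contribute at most $\zeta n/2$, and the maximal Azuma–Hoeffding inequality applies to the others.

**Definition 3.3.** A *regular sequence with limit rule $f$* consists of rules $f_i\in\mathcal A_C$ converging pointwise to $f$, integers $n_i\to\infty$, and realizations $\omega_i$ of the process with rule $f_i$, such that for every $\zeta$ we have $\omega_i\in\mathcal G(n_i,\zeta)$ for all large $i$. It has *speed* $\gamma>0$ if
$$Z_{\lfloor tn_i\rfloor}(\omega_i)/n_i\to m\gamma t\qquad\text{for all }t\in(0,1].$$

Arguments about regular sequences are deterministic, and we omit $\omega_i$ from the notation. By (3.2) and Borel–Cantelli, almost every realization of the process with a fixed rule gives a regular sequence with $n_i=i$.

### 3.3 From the total weight to the ESD

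**Proposition 3.4.** *Along a regular sequence with limit rule $f$ and speed $\gamma$,*
$$N_\alpha(n_i)/n_i\to c_\alpha,\qquad\mu_{n_i}\Rightarrow\mu^{f,\gamma}.$$
*The limits depend only on $(f,\gamma)$, and $c_\alpha=0$ for non-trees. Moreover,*
$$\int(1-x)^2\,\mu^{f,\gamma}(dx)=R_f(\gamma):=2\sum_{k,l\ge m}\frac{c_{k,l}}{kl},$$
*where*
$$\begin{aligned}(\gamma+f(k))c_k&=f(k-1)c_{k-1}+\gamma\mathbf 1_{k=m},\\(\gamma+f(k)+f(l))c_{k,l}&=f(k-1)c_{k-1,l}+f(l-1)c_{k,l-1}+\mathbf 1_{k=m}f(l-1)c_{l-1}.\end{aligned}\tag{3.3}$$

*Proof.* **Step 1: patterns.** Along a subsequence, each function $N_\alpha(\lfloor tn_i\rfloor)/n_i$ converges locally uniformly on $(0,1]$ to a Lipschitz function $g_\alpha(t)=O(t)$. We show that $g_\alpha(t)=c_\alpha t$, by induction on the total label.

For a non-tree, Lemma 3.2 gives $g_\alpha'\le0$, so $g_\alpha=0$. For a tree, (3.1) and bounded convergence give
$$g_\alpha'(t)=a_\alpha-\frac{\sum_xf(k_x)}{\gamma t}\,g_\alpha(t),$$
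where the constant $a_\alpha$ is determined by $f$, $\gamma$ and the smaller patterns. The only solution bounded near $0$ is linear. For a single vertex and a single edge, this gives (3.3).

**Step 2: spectrum.** Obtain $W_n^{[J]}$ from $W_n$ by setting to zero the rows and columns of vertices of degree above $J$. Then $\|W_n^{[J]}\|\le1$. Since $(W_n^2)_{vv}\le1$,
$$\operatorname{Tr}(W_n-W_n^{[J]})^2\le2\,\#\{v:d_n(v)>J\}\le4mn/J.$$
By the Hoffman–Wielandt inequality, the ESD of $I-W_n^{[J]}$ is within $2\sqrt{m/J}$ of $\mu_n$.

Expanding in closed walks expresses each $\operatorname{Tr}(W_n^{[J]})^p$ as a fixed finite linear combination of the $N_\alpha(n)$. So the truncated ESDs converge, to limits determined by $(f,\gamma,J)$. Now let $J\to\infty$. The case $p=2$ gives the formula for $R_f$. ∎

The recursion (3.3) defines $R_\ell(\gamma)$ for every $\gamma\ge\theta$.

**Lemma 3.5 (The spectrum detects the speed).** *For every $C>\theta$ there is $\beta\in(\theta,C]$ with $R_\ell(\beta)\ne R_\ell(\theta)$.*

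*Proof.* By (2.1), the rule $\ell$ gives speed $\theta$. Hence $R_\ell(\theta)\le1$, and $R_\ell(\theta)>0$ because $c_{m,m+1}>0$.

By (3.3), $c_{k,l}=\frac{\gamma}{\gamma+\ell(m)}r_{k,l}(\gamma)$, where $r_{k,l}$ is a finite nonnegative combination of nonempty products of factors $(\gamma+a)^{-1}$ with $a>0$. Thus $|r_{k,l}(\gamma)|\le r_{k,l}(\theta)$ when $\Re\gamma\ge\theta$. By dominated convergence, $R_\ell$ is analytic on $\Re\gamma>\theta$ and tends to $0$ as $\gamma\to+\infty$. It therefore cannot equal $R_\ell(\theta)$ on an interval. ∎

## 4 Fluid limits and a renewal equation

Given $f\in\mathcal A_C$, let $X_t$ be the pure birth process started at $m$ with rates $f$. Put
$$p_k(t)=\mathbb P(X_t=k),\qquad h(t)=\frac1m\mathbb Ef(X_t).$$
We use the standard identities
$$\mathbb E\ell(X_t)=\ell(m)+m\int_0^th,\qquad\int_0^\infty e^{-\gamma t}h(t)\,dt=\rho_f(\gamma).$$
For a function $u$ on $\mathbb R$, write $h*u(s)=\int_0^\infty h(t)u(s-t)\,dt$. Relations between derivatives are understood almost everywhere.

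**Proposition 4.1 (Fluid limit).** *Every regular sequence with limit rule $f$ has a subsequence with the following properties. There are locally Lipschitz functions $u>0$ and $x_k$ on $\mathbb R$, with $u(0)=1$ and $\theta u\le u'\le C\theta u$, such that for $n_i(s)=\lfloor u(s)n_i\rfloor$,*
$$\tau_{n_i(s)}-\tau_{n_i}\to s,\qquad N_k(n_i(s))/n_i\to x_k(s)=p_k*u'(s)$$
*locally uniformly. Define*
$$w=\frac1m\sum_kf(k)x_k=h*u',\qquad y=\theta u-\frac1m\sum_k\ell(k)x_k.$$
*Then $y$ is locally absolutely continuous, and*
$$u=h*u+y,\qquad u'=w+y',\qquad0\le y\le u,\qquad y'\le Cy.\tag{4.1}$$
*All limit points of $Z_{n_i(s)}/(mn_i)$ lie in $[w(s)+y(s),\,w(s)+Cy(s)]$.*

The function $y$ is the *condensate*, the mass carried by vertices of diverging degree.

*Proof.* By (2.1) and Arzelà–Ascoli, we may assume that $\tau_{\lfloor tn_i\rfloor}-\tau_{n_i}$ and all $N_k(\lfloor tn_i\rfloor)/n_i$ converge locally uniformly in $t>0$. The first limit has derivative between $1/(C\theta t)$ and $1/(\theta t)$. Let $u$ be its inverse.

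Suppose that $Y_{n_i(s)}/n_i\to g(s)$ locally uniformly, with $g$ continuous. Since $m/Z_n=\tau_{n+1}-\tau_n$, Riemann sums give
$$\frac1{n_i}\sum_{n_i(s_1)\le n<n_i(s_2)}\frac m{Z_n}Y_n\to\int_{s_1}^{s_2}g(s)\,ds.\tag{4.2}$$
Applying this to (3.1) for a single vertex, we obtain
$$x_k'=f(k-1)x_{k-1}-f(k)x_k+\mathbf 1_{k=m}u'.$$
As $x_k\le u\to0$ at $-\infty$, induction on $k$ yields $x_k=p_k*u'$. By Tonelli's theorem,
$$\frac1m\sum_k\ell(k)x_k=(\theta-1)u+h*u,\qquad h*u(s)=\int_{-\infty}^sw.$$
The left side of the first identity is at most $\theta u$ by (2.1). This proves the first three claims in (4.1) and the absolute continuity of $y$.

Define $w_J,y_J$ like $w,y$, with the sums restricted to $k\le J$. By (2.1) and $\ell\le f_i\le C\ell$, locally uniformly in $s$,
$$w_J+y_J-o(1)\le\frac{Z_{n_i(s)}}{mn_i}\le w_J+Cy_J+o(1).$$
For $Y_n=Z_n/m$, the left side of (4.2) tends to $u(s_2)-u(s_1)$. Hence $u'\le w_J+Cy_J$. Letting $J\to\infty$ proves the remaining claims. ∎

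We shall use Deny's theorem [7] in the following form. Let $\pi$ be a positive Radon measure on $\mathbb R$ whose support generates $\mathbb R$ as a closed group. Then every continuous $g\ge0$ with $g=\pi*g$ is a mixture of exponentials $e^{\gamma s}$ with $\int e^{-\gamma t}\pi(dt)=1$. Since $h\ge\theta-1>0$ on $[0,\infty)$, we obtain the following.

**Lemma 4.2.** *If $g\ge0$ is continuous, not identically zero, and satisfies $g=h*g$ on $\mathbb R$, then $\lambda_f$ exists and $g(s)=g(0)e^{\lambda_fs}$.*

## 5 Concentration up to the threshold

*Proof of Theorem 2.1.* **Step 1: the condensate vanishes.** Take a regular sequence in $\mathcal A_\theta$ with limit rule $f$, and a fluid limit of it. Put $r=y/u\in[0,1]$. Since $f\ge\ell$, we have $w\ge\theta u-y$. By (4.1) with $C=\theta$,
$$r'=\frac{y'}u-r\frac{w+y'}u\le(1-r)\frac{y'}u-r(\theta-r)\le-(\theta-1)r^2.$$
If $r(s_0)>0$, then $r(s)\ge(\theta-1)r(s_0)^2(s_0-s)$ for all $s<s_0$, which contradicts $r\le1$. Hence $y=0$.

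By Lemma 4.2, $\lambda_f$ exists and $u(s)=e^{\lambda_fs}$. Therefore $Z_{n_i(s)}/(mn_i)\to w(s)=\lambda_fu(s)$. This applies to every subsequence, so the original sequence has speed $\lambda_f$. By Proposition 3.4,
$$\mu_{n_i}\Rightarrow\mu^f:=\mu^{f,\lambda_f}.\tag{5.1}$$
In particular, for a fixed rule $f\in\mathcal A_\theta$ we have $\mu_n\Rightarrow\mu^f$ almost surely.

**Step 2: the local limit.** The identity $y(0)=0$ shows that, almost surely,
$$\lim_{J\to\infty}\limsup_{n\to\infty}\frac1n\sum_vd_n(v)\mathbf 1_{d_n(v)>J}=0.$$
A vertex set $S$ has at most $J|S|+\sum_vd_n(v)\mathbf 1_{d_n(v)>J}$ neighbors. Iterating this bound shows that the proportion of vertices within a fixed distance of a vertex of degree above $K$ tends to zero, as $n\to\infty$ and then $K\to\infty$.

For a given radius there are finitely many oriented balls with degree labels at most $K$. By Proposition 3.4, those that are not trees have vanishing frequency. A tree $\alpha$ has limiting frequency $c_\alpha$ divided by its number of root-preserving automorphisms. This proves local weak convergence.

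The entry $(W_n^p)_{vv}$ is a return probability, hence a bounded local functional [13, Section 4]. So $\mu^f$ has the same moments as the expected spectral measure of $L_\infty$ at $o$. Both are supported on $[0,2]$, and part 1 follows.

**Step 3: uniformity.** The map $f\mapsto\mu^f$ is continuous on $\mathcal A_\theta$. Indeed, if $f_i\to f$, Step 1 lets us choose a regular sequence with these rules and with $\operatorname{dist}(\mu_{n_i},\mu^{f_i})\to0$. Then (5.1) gives $\mu^{f_i}\Rightarrow\mu^f$.

Given $\varepsilon$, there is therefore $\zeta>0$ such that $\operatorname{dist}(\mu_n,\mu^f)\le\varepsilon$ on $\mathcal G(n,\zeta)$, for all $f\in\mathcal A_\theta$ and $n\ge1/\zeta$. Otherwise, by compactness, counterexamples with $\zeta\to0$ would contain a regular sequence violating (5.1). Part 2 now follows from (3.2). ∎

**Remark 5.1.** The order $n$ in the exponent is optimal. All edges go to vertex $1$ with probability at least $e^{-O(n)}$. On that event $W_n$ has rank two, so $\mu_n$ is close to $\delta_1$. On the other hand, $\mu^f\neq\delta_1$ because $R_f(\lambda_f)>0$.

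## 6 Reproductive values with uniform error control

From now on fix $C>\theta$, take $\beta$ from Lemma 3.5, and put $\lambda_0=(\theta+\beta)/2$. Constants $B$, and those implicit in $O$ and $\asymp$, depend only on $m,\delta,\beta$ unless a subscript indicates otherwise. Their independence of the rule is essential.

Call $f$ *tame* if $f\in\mathcal A_\beta$ and $\frac12\le f(k+1)-f(k)\le2\beta$ for all $k$. Let $f$ be tame, and let $\gamma\in[\theta,\beta]$ satisfy $\rho_f(\gamma)\le1$. Define $\psi=\psi_{f,\gamma}$ by
$$\psi(m)=m,\qquad\psi(k+1)=\psi(k)+q(k)-1,\qquad q(k)=\frac{\gamma\psi(k)}{f(k)}.\tag{6.1}$$
For $\gamma=\lambda_f$ this is the reproductive value underlying Nerman's martingale [14]. We shall also use it with $\gamma>\lambda_f$.

**Lemma 6.1.** *We have $k/B\le\psi(k)\le Bk^\beta$ and $|q(k+1)-q(k)|\le Bq(k)/k$.*

*Proof.* Put $\Pi(k)=\prod_{i=m}^{k-1}(1+\gamma/f(i))$. Then $m\rho_f(\gamma)=\sum_{j>m}\Pi(j)^{-1}$, and solving (6.1) gives
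$$\psi(k)=\Pi(k)\Big(m(1-\rho_f(\gamma))+\sum_{j>k}\Pi(j)^{-1}\Big)\le m\Pi(k)\le Bk^\beta.\tag{6.2}$$
For $k<j\le2k$ we have $\Pi(k)/\Pi(j)\ge1/B$, which gives the lower bound. Consequently both $\psi(k+1)/\psi(k)$ and $f(k)/f(k+1)$ equal $1+O(1/k)$. ∎

**Lemma 6.2 (Approximate martingale).** *Run the process with any rule $\tilde f\in\mathcal A_\beta$, and set*
$$\Psi_n=\sum_v\psi(d_n(v)),\qquad\gamma_n=\frac1{\Psi_n}\sum_v\tilde f(d_n(v))\,q(d_n(v)),\qquad E_n=\log\Psi_n-\sum_{t=2}^{n-1}\frac{m\gamma_t}{Z_t}.$$
*Then, for every $n_*\ge2$,*
$$\mathbb E\Big[\sup_{n\ge n_*}|E_n-E_{n_*}|\Bigm|\mathcal F_{n_*}\Big]\le B.$$
*If $\tilde f=f$, then $\gamma_n=\gamma$.*

*Proof.* Let $\xi_t=\Psi_{t+1}/\Psi_t-1$, and add the $m$ new edges one at a time. Raising a degree from $k$ to $k+1$ adds $q(k)-1$ to $\Psi$, and the new vertex adds $m$. Thus $\xi_t\ge0$, and by Lemma 6.1,
$$\Psi_t\xi_t=\sum_iq(d_t(U_i))+O\Big(\sum_{i\ne j}\mathbf 1_{U_i=U_j}\frac{q(d_t(U_i))}{d_t(U_i)}\Big).$$
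A given vertex of degree $k$ is drawn with probability $O(k/t)$, and $q(k)\asymp\psi(k)/k$. Hence
$$\mathbb E[\xi_t\mid\mathcal F_t]=\frac{m\gamma_t}{Z_t}+O(t^{-2}),\qquad\mathbb E[\xi_t^2\mid\mathcal F_t]\le\frac B{t\Psi_t^2}\sum_v\frac{\psi(d_t(v))^2}{d_t(v)}.$$
By Lemma 6.1, $\psi(d_t(v))/d_t(v)\le B\Psi_t^{1-1/\beta}$ and $\Psi_t\ge t/B$. The second moment is therefore $O(t^{-1-1/\beta})$, which is summable. Finally,
$$E_{t+1}-E_t=\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]+O(\xi_t^2+t^{-2}),$$
and Doob's $L^2$ inequality completes the proof. ∎

## 7 A single window of increased weights

### 7.1 Construction

Suppose that a tame rule $f$ equals $\ell$ at all large degrees. By (2.2), $\rho_f$ is finite and continuous on $(1,\infty)$ and vanishes at infinity. Also $\rho_f\ge\rho_\ell$. So $\lambda_f$ exists and $\lambda_f\ge\theta$. We call $f$ a *base rule* if in addition $\lambda_f<\lambda_0$. Comparing the first factor in each product defining $\rho_f$, we see that every base rule satisfies
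$$\rho_f(\beta)\le\frac{\lambda_f+f(m)}{\beta+f(m)}\le\rho_0:=\frac{\lambda_0+\beta\ell(m)}{\beta+\beta\ell(m)}<1.\tag{7.1}$$

Fix a base rule $f$ and write $\lambda=\lambda_f$. For large integers $K$, put
$$p=\frac{\lambda(\beta-1)}{\beta-\lambda}>1,\qquad\bar K=\lceil K^p\log K\rceil,$$
and define
$$f_K(k)=f(k)+\min\Big\{(2\beta-1)(k-K)_+,\ (\beta-1)\ell(k),\ \Big((\beta-1)\ell(\bar K)-\frac{k-\bar K}2\Big)_+\Big\}.$$
For large $K$, the rule $f_K$ is tame. It equals $f$ on $[m,K]$, equals $\beta\ell$ on $[2K,\bar K]$, and equals $\ell$ on $[2\beta\bar K,\infty)$. Throughout this section, how large $K$ must be may depend on $f$.

**Lemma 7.1 (Stability of the Malthusian parameter).** *As $K\to\infty$, $\lambda_{f_K}\to\lambda$. In particular, $f_K$ is a base rule for large $K$.*

*Proof.* Since $f_K\ge f$, we have $\lambda_{f_K}\ge\lambda$. Fix $\gamma\in(\lambda,\beta)$, and form $\Pi$ with $f_K$ and $\gamma$. The terms $\Pi(k)^{-1}$ with $k\le K$ are the same as for $f$. For $k\ge K$, the bound $f_K\le\beta\ell$ gives
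$$\Pi(k)^{-1}=O_f\big(K^{-\gamma}(K/k)^{\gamma/\beta}\big).$$
Sum this up to $\lceil2\beta\bar K\rceil$, and use (2.2) beyond that point. We obtain
$$\rho_{f_K}(\gamma)\le\rho_f(\gamma)+O_{f,\gamma}\big(K^{-\gamma(\beta-1)/\beta}\bar K^{(\beta-\gamma)/\beta}\big).$$
The error tends to zero because $p(\beta-\gamma)<\gamma(\beta-1)$. As $\rho_f(\gamma)<1$, we get $\lambda_{f_K}<\gamma$ for large $K$. ∎

Put $Q_K=\psi_{f_K,\beta}(2K)/\ell(2K)$ and $\varphi=\psi_{f_K,\beta}/Q_K$.

**Lemma 7.2.** *We have $Q_K\asymp_fK^{\beta-1}$. As $K\to\infty$:*

1. *$\varphi(k)\to0$ for each fixed $k$;*
2. *$\varphi/\ell\le2$ on $[m,\bar K]$, and $\varphi/\ell\to1$ uniformly on $[2K,\bar K]$;*
3. *$\varphi/\ell\ge1/B$ on $[K,\bar K]$.*

*Proof.* By (6.2), and (7.1) applied to $f_K$, we have $\psi_{f_K,\beta}(2K)\asymp\Pi(2K)\asymp_fK^\beta$. This gives the estimate of $Q_K$ and item 1.

Since $f_K\le\beta\ell$, (6.1) yields
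$$\frac{\varphi(k+1)}{\ell(k+1)}\ge\frac{\varphi(k)}{\ell(k)}-\frac1{Q_K\ell(k+1)},$$
with equality on $[2K,\bar K]$. The sum of the last terms over $k\le\bar K$ is $O(\log K)/Q_K=o(1)$. This gives item 2. Item 3 follows from item 2 and the bound $\varphi(k+1)\le(1+\beta/\ell(k))\varphi(k)$ on $[K,2K]$. ∎

### 7.2 The takeover time

**Proposition 7.3.** *For each base rule $f$ there are numbers $s_K\asymp_fK^p$, a function $z_f$ on $(0,\infty)$, and stopping times $\sigma=\sigma_K$ with the following properties. Fix $n_*\ge2$, run the process with rule $f_K$ conditionally on $G_{n_*}=H_{n_*}$, and let $K\to\infty$.*

*(a) Uniformly over base rules, $z_f(t)-\lambda_f\to0$ as $t\to0$, and $z_f(t)\to\beta$ as $t\to\infty$.*

*(b) For every compact $I\subset(0,\infty)$,*
$$\sup_{t\in I}\Big|\frac{Z_{\lfloor t\sigma\rfloor}}{mt\sigma}-z_f(t)\Big|\to0\quad\text{in probability}.$$

*(c) For every $\varepsilon>0$ there is $\Lambda\ge1$, depending on neither $f$ nor $n_*$, such that*
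$$\liminf_{K\to\infty}\mathbb P\Big(\Lambda^{-1}\le\frac\sigma{n_*s_K}\le\Lambda\Big)\ge1-\varepsilon.$$

*Proof.* Let
$$\Psi_n=\sum_v\psi_{f,\lambda}(d_n(v)),\qquad\Phi_n=\sum_v\varphi(d_n(v)).$$
Lemma 6.2 applies to both. The rate for $\Phi$ is $\beta$, and we write $\gamma_n$ for the rate for $\Psi$. By (6.2) and (2.2),
$$\psi_{f,\lambda}(k)=\frac{\ell(k)}{\lambda-1}\quad\text{for all large }k.\tag{7.2}$$
The corresponding $q(k)$ equals $\lambda/(\lambda-1)\le B$. Also $0\le f_K-f\le\beta\ell\,\mathbf 1_{k>K}$. By Lemma 7.2(3) and $\Psi_n\ge n/B$, there are constants $B_1,B_2$ such that
$$0\le\gamma_n-\lambda\le B_1\frac{\Phi_n}{\Psi_n}\le B_2\frac{\Phi_n}n\qquad(n\le\bar K/m).\tag{7.3}$$
Set $\kappa=(\beta-\lambda_0)/2$ and $\eta=\min\{\kappa/B_2,\ m(1-\rho_0)/2\}$, and define
$$\sigma=\min\{n\ge2:\Phi_n\ge\eta n\}\wedge\lfloor\bar K/m\rfloor.$$
By Lemma 7.2(1), $\sigma\ge\underline\sigma_K$ for some deterministic $\underline\sigma_K\to\infty$.

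**Step 1: a good event.** Let $V_n=\sum_v\ell(d_n(v)\wedge K)$. Its increments lie in $[0,m\theta]$. Given $\Gamma\ge1$, let $\mathcal E_K$ be the event that:

- both errors $\sup_{n\ge n_*}|E_n-E_{n_*}|$ from Lemma 6.2 are at most $\Gamma$;
- for all $n\ge\underline\sigma_K$, the event $\mathcal G(n,\zeta_K)$ holds, and the martingale part of $V$ is at most $\zeta_Kn$ in absolute value up to time $n/\zeta_K$.

If $\zeta_K\to0$ slowly enough, the second condition has probability tending to one, by (3.2) and Azuma–Hoeffding. Markov's inequality then gives
$$\liminf_K\mathbb P(\mathcal E_K)\ge1-B/\Gamma.\tag{7.4}$$
We work on $\mathcal E_K$ in the remaining steps.

**Step 2: eliminating the clock.** For $n<\sigma$, (7.3) gives $\gamma_n\le\beta-\kappa$. Hence, for $n_*\le n<\sigma$,
$$\frac{\Phi_n}{\Psi_n}\le e^{4\Gamma}e^{-\kappa(\tau_{\sigma-1}-\tau_n)}\frac{\Phi_{\sigma-1}}{\Psi_{\sigma-1}}\le Be^{4\Gamma}e^{-\kappa(\tau_{\sigma-1}-\tau_n)}.$$
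The increments of $\tau$ are bounded. Inserting this estimate into (7.3), we get
$$\sum_{n=n_*}^{\sigma-1}(\gamma_n-\lambda)(\tau_{n+1}-\tau_n)=O_\Gamma(1).$$
All degrees in $H_{n_*}$ are at most $2m$, so Lemma 6.1 gives $\Psi_{n_*}\asymp n_*\asymp Q_K\Phi_{n_*}$. Therefore
$$\Psi_\sigma\asymp_\Gamma n_*e^{\lambda(\tau_\sigma-\tau_{n_*})},\qquad Q_K\Phi_\sigma\asymp_\Gamma n_*e^{\beta(\tau_\sigma-\tau_{n_*})},$$
and so
$$\frac{\Psi_\sigma^\beta}{\Phi_\sigma^\lambda}\asymp_\Gamma n_*^{\beta-\lambda}Q_K^\lambda.\tag{7.5}$$
Since $\Psi_\sigma\ge\sigma/B$ and $\Phi_\sigma\le2m\theta\sigma$, it follows that $\sigma=O_{f,\Gamma}(n_*K^p)=o(\bar K)$. The cap in the definition of $\sigma$ is thus inactive for large $K$. By (6.1) and Lemma 7.2(2), the increments of $\Phi$ up to time $\sigma$ are at most $2m\beta$. Hence
$$\Phi_\sigma/\sigma\to\eta.\tag{7.6}$$

**Step 3: the condensate lies in the window.** Take any $K_i\to\infty$ and $\omega_i\in\mathcal E_{K_i}$, and put $n_i=\sigma_{K_i}(\omega_i)$. This is a regular sequence with limit rule $f$. Pass to a fluid limit along which also $V_{n_i(s)}/(mn_i)\to\chi(s)$ locally uniformly.

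The drift of $V_n$ is at most
$$\ell(m)+\frac m{Z_n}\sum_{v:\,d_n(v)<K}f(d_n(v))\le\ell(m)+\frac m{Z_n}\Big(V_n+\sum_k(f-\ell)(k)N_k(n)\Big),$$
where the last sum has a fixed finite number of nonzero terms. Write $g=\theta u-y=\frac1m\sum_k\ell(k)x_k$. By (4.2) and (4.1),
$$\chi'\le(\theta-1)u'+\chi+w-g,\qquad g'=(\theta-1)u'+w.$$
Thus $(\chi-g)'\le\chi-g$. Moreover, $0\le\chi-g\le\theta u$, and $u(s)\le e^{\theta s}$ for $s\le0$. Since $\theta>1$, applying Gronwall's inequality from a starting point tending to $-\infty$ gives $\chi=g$.

For $k\le2K$ and large $K$ we have $\ell(k)\le3\ell(k\wedge K)$. Therefore $\chi=g$ implies
$$\lim_{J\to\infty}\limsup_i\frac1{n_i}\sum_{J<k\le2K_i}\ell(k)N_k(n_i(s))=0.$$
Since $n_i=o(\bar K_i)$, no degree exceeds $\bar K_i$ at time $n_i(s)$ for large $i$. The whole condensate thus comes from degrees in $(2K_i,\bar K_i]$, where $f_{K_i}=\beta\ell$. With Lemma 7.2, we conclude that
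$$\frac{Z_{n_i(s)}}{mn_i}\to w(s)+\beta y(s),\qquad\frac{\Phi_{n_i(s)}}{mn_i}\to y(s).\tag{7.7}$$
The first convergence is locally uniform, because $Z$ has bounded increments for tame rules.

**Step 4: identification of the fluid limit.** By (7.7) and (4.2), $u'=w+\beta y$, so $y'=\beta y$. By (7.6), $y(s)=(\eta/m)e^{\beta s}$. Iterating $u=h*u+y$ gives
$$u(s)\ge be^{\beta s},\qquad b=\frac\eta{m(1-\rho_f(\beta))}\in\Big[\frac\eta m,\frac12\Big].$$
The nonnegative function $u(s)-be^{\beta s}$ solves the homogeneous equation. By Lemma 4.2 and $u(0)=1$,
$$u(s)=(1-b)e^{\lambda s}+be^{\beta s}.\tag{7.8}$$
Define $z_f(u(s))=u'(s)/u(s)$. The bounds on $b$, together with $\beta-\lambda\ge2\kappa$, prove (a).

The limit (7.8) depends only on $f$. The convergence in (b) therefore holds uniformly on $\mathcal E_K$. Since $\Gamma$ is arbitrary, (7.4) proves (b).

**Step 5: the size of $\sigma$.** By (7.2) and (2.1), $\Psi_n$ is an affine function of $n$ and finitely many $N_k(n)$. Their rescaled limits $x_k=p_k*u'$ are determined by (7.8). Hence $\Psi_\sigma/\sigma\to a_f$ uniformly on $\mathcal E_K$, for a constant $a_f>0$ depending only on $f$. Put
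$$s_K=\big(\eta^\lambda Q_K^\lambda a_f^{-\beta}\big)^{1/(\beta-\lambda)}\asymp_fK^p.$$
Then (7.5) and (7.6) give $\sigma\asymp_\Gamma n_*s_K$ for large $K$, with constants independent of $f$ and $n_*$. Choosing $\Gamma$ so that $B/\Gamma\le\varepsilon$ in (7.4) proves (c). ∎

## 8 Iteration and failure of self-averaging

*Proof of Theorem 2.2.* **Step 1: the two measures.** Apply Proposition 7.3 with $f=\ell$, at times $\lceil T_K\sigma\rceil$ where $T_K\to\infty$ slowly. Together with (3.2), this produces a regular sequence with limit rule $\ell$ and speed $\beta$. So $\nu:=\mu^{\ell,\beta}$ is defined, and $\nu\ne\mu^{\ell,\theta}=\mu^\ell$ by Lemma 3.5.

Fix $\varepsilon$. For $\zeta>0$, let
$$\mathcal S(n,\gamma)=\big\{|Z_t/(mt)-\gamma|\le\zeta\text{ for all }t\in[\zeta n,n]\big\}.$$
For all small enough $\zeta$ the following holds. If a rule in $\mathcal A_\beta$ equals $\ell$ on $[m,1/\zeta]$, and if $n\ge2/\zeta$ and $\gamma\in\{\theta,\beta\}$, then
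$$\operatorname{dist}(\mu_n,\mu^{\ell,\gamma})\le\varepsilon\quad\text{on }\mathcal S(n,\gamma)\cap\mathcal G(n,\zeta).\tag{8.1}$$
Indeed, counterexamples with $\zeta\to0$ would contradict Proposition 3.4. Fix such a $\zeta$ with $\theta+\zeta<\lambda_0$.

**Step 2: choice of the seed.** By Proposition 7.3(a), there is $T\ge1$ such that, for all base rules,
$$|z_f(t)-\lambda_f|\le\zeta/4\quad(t\le1/T),\qquad|z_f(t)-\beta|\le\zeta/4\quad(t\ge\zeta T).$$
Take $\Lambda$ from Proposition 7.3(c), with $\varepsilon/4$ in place of $\varepsilon$, and set $n_*=\lceil3T^2\Lambda^2\rceil$.

Let $f$ be a base rule with $\lambda_f<\theta+\zeta/2$. Run the process with rule $f_K$, from either of the seeds $H_2$ and $H_{n_*}$. By Proposition 7.3(b), with probability tending to one,
$$\begin{aligned}&\mathcal S(n,\theta)\text{ holds for all }n\in[\sigma/n_*,\ \sigma/T],\\&\mathcal S(n,\beta)\text{ holds for all }n\in[T\sigma,\ n_*\sigma].\end{aligned}\tag{8.2}$$
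Put $n(K)=\lceil2T\Lambda s_K\rceil$. On the event in Proposition 7.3(c), $n(K)$ lies in the second interval when the seed is $H_2$, and in the first when the seed is $H_{n_*}$. Thus, for large $K$, we have $n(K)\le\bar K$ and
$$\mathbb P\big(\mathcal S(n(K),\beta)\big)\ge1-\frac\varepsilon2,\qquad\mathbb P\big(\mathcal S(n(K),\theta)\mid G_{n_*}=H_{n_*}\big)\ge1-\frac\varepsilon2.\tag{8.3}$$

**Step 3: infinitely many windows.** Start from $f^{(0)}=\ell$. Given $f^{(j-1)}$, put $f^{(j)}=(f^{(j-1)})_{K_j}$ and $n_j=n(K_j)$. Choose $K_j$ so large that:

1. $K_j>1/\zeta$, $n_j\ge j$, and $K_j>m\bar K_{j-1}$ if $j\ge2$;
2. $f^{(j)}$ is a base rule with $\lambda_{f^{(j)}}<\theta+\zeta/2$;
3. $n_j\le\bar K_j$, and (8.3) holds under $f^{(j)}$;
4. under $f^{(j)}$, with probability at least $1-2^{-j}$, each of $\mathcal S(n,\theta)$ and $\mathcal S(n,\beta)$ holds for some $n\in[j,\bar K_j]$.

Condition 2 can be met by Lemma 7.1. Condition 4 can be met by (8.2), since $\sigma\to\infty$ and $\sigma/\bar K\to0$ in probability.

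The pointwise limit $f$ of the rules $f^{(j)}$ is tame, so it satisfies the bounds in the theorem. It agrees with $f^{(j)}$ up to degree $K_{j+1}>m\bar K_j$. Hence $(G_n)_{n\le\bar K_j}$ has the same law under $f$ as under $f^{(j)}$, and conditions 3 and 4 hold under $f$.

By (3.2) and Borel–Cantelli, almost surely $\mathcal G(n,\zeta)$ holds for all large $n$. The same is true conditionally on $G_{n_*}=H_{n_*}$. After discarding finitely many $j$, part 1 follows from (8.1) and condition 3. Part 2 follows from (8.1), condition 4 and Borel–Cantelli. ∎

**Remark 8.1 (Doob increments of order one).** By Proposition 3.4, we may add to (8.1) the conclusion
$$\Big|\frac{N_m(n)}n-\frac\gamma{\gamma+\ell(m)}\Big|\le\varepsilon.$$
For small $\varepsilon$, conditioning on $G_{n_*}=H_{n_*}$ then shifts the mean of $N_m(n_j)/n_j$ by an amount bounded away from zero. So one of the first $n_*$ increments of its Doob martingale has supremum norm of order $1$, rather than $1/n_j$. This statistic is a truncated local average of radius zero, in the sense of [13]. A bounded-increment estimate for such averages must therefore use the attachment rule, and it fails for some rule in $\mathcal A_C$ whenever $C>\theta$.

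## References

[1] N. Berger, C. Borgs, J. T. Chayes and A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* 42 (2014).

[2] S. Bhamidi, S. N. Evans and A. Sen. Spectra of large random trees. *J. Theoret. Probab.* 25 (2012).

[3] C. Bordenave and M. Lelarge. Resolvent of large random graphs. *Random Structures Algorithms* 37 (2010).

[4] C. Borgs, J. T. Chayes, C. Daskalakis and S. Roch. First to market is not everything: an analysis of preferential attachment with fitness. *Proc. STOC* (2007).

[5] S. Bubeck, E. Mossel and M. Z. Rácz. On the influence of the seed graph in the preferential attachment model. *IEEE Trans. Netw. Sci. Eng.* 2 (2015).

[6] N. Curien, T. Duquesne, I. Kortchemski and I. Manolescu. Scaling limits and influence of the seed graph in preferential attachment trees. *J. Éc. polytech. Math.* 2 (2015).

[7] J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny, Théorie du potentiel* 4 (1959–1960), exposé 5.

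[8] S. Dereich, C. Mailler and P. Mörters. Nonextensive condensation in reinforced branching processes. *Ann. Appl. Probab.* 27 (2017).

[9] O. Galganov and A. Ilienko. Explosion and non-explosion in pure birth Crump–Mode–Jagers branching processes. arXiv:2601.06850.

[10] A. Garavaglia, R. S. Hazra, R. van der Hofstad and R. Ray. Universality of the local limit of preferential attachment models. arXiv:2212.05551.

[11] T. Iyer. Degree distributions in recursive trees with fitnesses. arXiv:2005.02197.

[12] T. Iyer. A counter-example to persistence in generalised preferential attachment trees. arXiv:2604.15007.

[13] M. Kharouf. Limiting empirical spectral measure of the normalized Laplacian in preferential attachment graphs. arXiv:2603.04076.

[14] O. Nerman. On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete* 57 (1981).

[15] R. Oliveira and J. Spencer. Connectivity transitions in networks with super-linear preferential attachment. *Internet Math.* 2 (2005).

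[16] A. Rudas, B. Tóth and B. Valkó. Random trees and general branching processes. *Random Structures Algorithms* 31 (2007).

[17] N. C. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.* 5 (1995).
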